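\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\fma}{{\small\tt fma}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\mon}{\operatorname{mon}}

\title{Approximability of Subtraction-Free Hessian Accumulation with Repeated Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian of a composite function can be assembled from the derivatives of its $q$ elemental functions in many ways. Naumann and Burela showed that minimizing the number of fused multiply-add operations is NP-hard when entries of the elemental derivatives may coincide. We determine how well this minimum can be approximated, for programs without subtraction or division. Let $N$ be the number of nonzero elemental entries. Unless P${}={}$NP, no polynomial-time algorithm achieves a factor $N^{1-\varepsilon}$ for any $\varepsilon>0$, or a cost bounded by a fixed power of the optimum. This holds for functions with one input and one output and for chains of sufficiently large constant length. The exponent is optimal, since a factor $3N$ is attainable for every fixed length. For such scalar chains of fixed length $q$, the best attainable factor is $N^{1-\Theta(1/q)}$ as $q$ grows.
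\end{abstract}

\section{Motivation and Introduction}\label{sec:1}

Let $F:\R^n\to\R^m$ be given as a chain
\begin{equation}\label{e:chain}
F=F_q\circ F_{q-1}\circ\cdots\circ F_1
\end{equation}
of twice differentiable \emph{elemental functions} $F_i:\R^{n_{i-1}}\to\R^{n_i}$. We call $q$ the \emph{length} of the chain, and we call the chain \emph{scalar} if $n=m=1$. With the notation $F_{[i,j)}\equiv F_i\circ\cdots\circ F_{j+1}$ of \cite{NB}, the chain rule reads
\begin{equation}\label{e:rule}
F''=\sum_{j=1}^q F'_{[q,j)}\cdot F''_j\cdot F'_{[j-1,0)}\otimes F'_{[j-1,0)}\;.
\end{equation}
The elemental Jacobians $F'_i$ and Hessians $F''_i$ are regarded as data. Cost is measured in fused multiply-add (\fma) operations.

The main theorem of Naumann and Burela \cite{NB} states that deciding whether a given number of \fma\ suffices for $F''$ is NP-complete. Their reduction names the entries by primes, gives the same name to several entries, and counts products. We use indeterminates as names, so that a program must be correct for all values of the entries. We also admit sums and nonnegative constants.

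\begin{defn}[{\sc Hessian Accumulation}]\label{d:ha}
An instance consists of the dimensions $n_0,\ldots,n_q$ in unary and a list of the $N$ structurally nonzero entries of the $F'_i$ and $F''_i$. Each listed entry carries an indeterminate as its \emph{label}. Labels may repeat. By Equation~(\ref{e:rule}), the entries of $F''$ are polynomials in the labels.

A \emph{program} is a sequence of instructions $t:=a\cdot b+c$ whose operands are labels, nonnegative real constants, or earlier results. Every nonzero entry of $F''$ must equal, as a polynomial, a label or a result. The \emph{cost} of a program is its number of instructions. Find a program of the minimal cost $\opt$.
\end{defn}

NP-hardness leaves room for heuristics that always come close to $\opt$. Our main result rules them out.

\begin{theorem}\label{t:hard}
Fix $q>2200$. It is NP-hard to distinguish instances of {\sc Hessian Accumulation} of length $q$ with
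$$\opt\le N^{1100/q}\qquad\text{from those with}\qquad \opt\ge N^{1-1100/q}\;.$$
This holds for scalar chains in which $F_1$ is quadratic and $F_2,\ldots,F_q$ are linear.
\end{theorem}

The reduction is deterministic and is given in Section~\ref{a1} of the appendix. We have not optimized the constant $1100$. Apart from this constant the exponent cannot be improved, as the next theorem shows.

\begin{theorem}\label{t:alg}
Fix $q$. A program of cost at most $3N\cdot\opt$ can be found in polynomial time. For scalar chains, so can a program of cost at most $36N^{1-1/(2q-1)}\cdot\opt$. If $q$ is part of the input, the first bound is attained by a randomized polynomial-time algorithm with error probability at most $1/3$.
\end{theorem}

\paragraph*{Example}
Let $q=2$ and $n_1=t^2$, with
$$F_1(x)=\Big(\frac{a_i}{2}\,x^2\Big)_{i,j=1,\ldots,t}\;,\qquad F_2(v)=\sum_{i,j}b_j\,v_{i,j}\;.$$
The chain has a single bracketing, and the product $F_2'\cdot F_1''$ takes $t^2$ \fma. However, $F''=(\sum_i a_i)\cdot(\sum_j b_j)$ takes only $2t-1$. Here the factorization is plain to see. In the proof of Theorem~\ref{t:hard}, every proper coloring of a graph yields a chain for one and the same Hessian, and fewer colors yield a smaller chain. The instance is the chain for the coloring that gives each vertex its own color. We show that no program is much cheaper than this chain if the chromatic number is large.

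\medskip
Reductions from {\sc Ensemble Computation} \cite{GJ} give exact hardness for Jacobians \cite{N08}, Hessians \cite{NB} and derivatives of arbitrary order \cite{N21}. All of them use repeated entries. For the closely related problem of computing a set of monomials with AND gates, Arpe and Manthey \cite{AM} exclude factors below $1.0051$. Bentert et al.\ \cite{BCDMS} prove exact hardness for Jacobians with independent entries when programs are restricted to vertex elimination. Cavalar et al.\ \cite{CRGS} study the approximation of monotone \emph{Boolean} circuit size under exponential-time hypotheses. We know of no earlier result that excludes nearly linear factors for derivative accumulation.

Our proof draws on several known ideas. The source of hardness is the coloring gap of Feige and Kilian \cite{FK} and Zuckerman \cite{Z}. Shitov \cite{Sh} encodes coloring in nonnegative factorizations. Nonnegative matrices of low rank whose support needs many rectangles are obtained from low-degree polynomials in \cite{FMPTW,KSZ}. Fixing blocks until the rest are well spread, followed by Fourier analysis of inner products, is the method of \cite{GLMWZ}; see also \cite{CG} and the sunflower argument in \cite{ALWZ}. Assigning monomials to product gates goes back at least to \cite{JS}. Placing tensor factors on the edges of a complete graph is familiar from graph tensors \cite{CVZ}.

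Section~\ref{sec:alg} contains the algorithms behind Theorem~\ref{t:alg}. Consequences of the two theorems are derived in Section~\ref{sec:further}, and Section~\ref{sec:concl} lists what remains open. The appendix proves Theorem~\ref{t:hard}.

\section{Approximation Algorithms}\label{sec:alg}

A single entry of $F''$ can be obtained in second-order tangent mode \cite{GW}. Start with unit vectors $u_0,w_0\in\R^n$ and $z_0=0$, and evaluate
$$u_i=F_i'\cdot u_{i-1},\qquad w_i=F_i'\cdot w_{i-1},\qquad z_i=F_i'\cdot z_{i-1}+F_i''\cdot u_{i-1}\otimes w_{i-1}$$
for $i=1,\ldots,q$. This takes three \fma\ per Jacobian entry and two per Hessian entry, hence at most $3N$.

Suppose that the entries of $F''$ comprise $T$ distinct polynomials other than zero and the labels. Each must be the result of its own instruction, so $\opt\ge T$. Computing one representative of each costs at most $3NT\le 3N\cdot\opt$.

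It remains to find the representatives. By Equation~(\ref{e:rule}), the entries have degree at most $d\equiv 2q-1$. For fixed $q$ they can be expanded and compared in polynomial time. For unbounded $q$, evaluate them at a random integer point from a polynomially large range. All values have polynomial bit length. By the Schwartz--Zippel lemma \cite{Sch} and a union bound, with probability at least $2/3$ no two distinct polynomials among the entries, the labels and zero take the same value.

Now let the chain be scalar and $q$ fixed. If $F''$ is zero or a label, the empty program is optimal. Otherwise let $v\ge1$ be the number of labels occurring in $F''$. Each of them must be an operand, so $\opt\ge v/3$. There are at most $(v+1)^d$ monomials, and each can be formed, scaled and added with $d$ \fma. The cheaper of this program and the tangent program costs at most
$$\min\big(3N,\;d(v+1)^d\big)\le(3N)^{1-1/d}\,d^{1/d}\,(v+1)\le 12\,N^{1-1/d}\,v\;.$$
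This is at most $36N^{1-1/d}\cdot\opt$, which completes the proof of Theorem~\ref{t:alg}.

\section{Further Results}\label{sec:further}

\begin{corollary}
Assume P${}\ne{}$NP, and let $\varepsilon>0$ and $K\ge1$. For every sufficiently large fixed $q$, no polynomial-time algorithm finds a program of cost at most $\max(N^{1-\varepsilon}\cdot\opt,\;\opt^K)$ for all scalar instances of length $q$.
\end{corollary}

Indeed, if $q$ is large and $\opt\le N^{1100/q}$, then both bounds are below $N^{1-1100/q}$. Such an algorithm would separate the two cases of Theorem~\ref{t:hard}. Combining the two theorems locates the threshold for each length.

\begin{corollary}
Let $\theta_q$ be the infimum of all $\theta$ for which scalar instances of length $q$ can be approximated within $O(N^\theta)$ in polynomial time. If P${}\ne{}$NP and $q>2200$, then
$$1-\frac{2200}{q}\;\le\;\theta_q\;\le\;1-\frac1{2q-1}\;.$$
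\end{corollary}

Theorem~\ref{t:hard} also holds for derivatives of any fixed order $j\ge1$, where the instance lists the elemental derivatives up to order $j$. In the appendix, replace $x^2/2$ by $x^j/j!$. Then $F^{(j)}=F_q'\cdots F_2'\cdot F_1^{(j)}$ is the same polynomial as before, and $N$ changes by a constant factor. For $j=1$ this gives the same gap for Jacobian accumulation.

Repeated labels are necessary for a gap of this size on scalar chains. Suppose that labels repeat only because of the symmetry of the $F''_i$. Delete the entries whose labels do not occur in $F''$. At most $2v$ entries remain, so tangent mode costs at most $6v$. This is at most $18\cdot\opt$ whenever $\opt>0$.

\section{Conclusion and Outlook}\label{sec:concl}

Unless P${}={}$NP, no efficient method for {\sc Hessian Accumulation} as in Definition~\ref{d:ha} has a worst-case ratio polynomially better than that of computing the distinct entries one at a time.

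Three questions remain. The first is the value of $\theta_q$ for short chains. The second is the approximability of chains with many inputs and outputs and pairwise distinct labels. The third concerns programs with subtraction or division. Our lower bound relies on the absence of cancellation and does not apply to them.

\appendix
\section{Complexity Analysis}\label{a1}

We use the following published result.

\begin{theorem}[\cite{FK}, derandomized in \cite{Z}]\label{t:z}
For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish graphs on $\ell$ vertices with chromatic number at most $\ell^{\varepsilon}$ from those with chromatic number at least $\ell^{1-\varepsilon}$.
\end{theorem}

Put $p\equiv q-1\ge2200$ and $\varepsilon\equiv1/(2p)$. Let $G$ be an instance of this problem with vertex set $V$. We speak of the \emph{positive} case if its chromatic number is small and of the \emph{negative} case if it is large. Let $Q$ be the least power of $4$ with $Q^p\ge\ell$, and set
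$$r\equiv128p,\qquad h\equiv r/2,\qquad k\equiv\binom p2,\qquad \rho\equiv Q^{1-p}\;.$$
Constants in $O(\cdot)$ depend only on $p$. Graphs of bounded size can be handled by enumeration, so we assume that $Q$ is sufficiently large in terms of $p$.

In the positive case $G$ has a proper coloring with at most $Q$ colors. In the negative case there is a nonempty $U\subseteq V$ such that
\begin{equation}\label{e:U}
\text{every subset of $U$ with more than $\rho|U|$ vertices contains an edge.}
\end{equation}
Otherwise, repeatedly removing a largest independent set would color $G$ with at most $1+\rho^{-1}\ln\ell=O(\ell^{1-1/p}\ln\ell)$ colors, which is fewer than $\ell^{1-\varepsilon}$.

\subsection{The Coefficients}

Write $Q=2^{2b}$. A \emph{block} is an element of $B\equiv\mathbb F_2^{2b}$. The bilinear form
$$\langle z,z'\rangle\equiv\sum_{i=1}^b\big(z_iz'_{b+i}+z_{b+i}z'_i\big)\in\mathbb F_2$$
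is symmetric and nondegenerate, and $\langle z,z\rangle=0$ for all $z$.

A \emph{state} is a pair $(\pi,u)$ of a \emph{tag} $\pi\in B^r$ and a vertex $u\in V$. The set $\Sigma$ of states has size $s\le Q^{129p}$. For two states $(\pi,u)$ and $(\pi',u')$ define
$$y\equiv\big|\{j:\langle\pi_j,\pi'_j\rangle=1\}\big|,\qquad \omega\equiv(1-y/h)^2\in[0,1],$$
$$\alpha\equiv\omega\cdot[u,u'\text{ adjacent}],\qquad \beta\equiv\omega\cdot[u\ne u']\;.$$
Here square brackets denote truth values in $\{0,1\}$. All four functions are symmetric in the two states. Equal tags give $\omega=1$, and tags with $y=h$ give $\omega=0$.

For $a,a'\in\Sigma^k$ write $\alpha_e=\alpha(a_e,a'_e)$, and likewise for other functions of two states. Define
\begin{equation}\label{e:M}
M(a,a')\equiv1-\sum_{e=1}^k\alpha_e+\sum_{1\le e<g\le k}\beta_e\beta_g\;.
\end{equation}
Since $0\le\alpha\le\beta$, and $\beta$ vanishes on equal states, we have $M(a,a)=1$ and
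\begin{equation}\label{e:zero}
M(a,a')=0\quad\text{if }\alpha_e=1\text{ for some }e\text{ and }\beta_g=0\text{ for all }g\ne e.
\end{equation}

The definition of $M$ involves no coloring. Nevertheless, every coloring decomposes it into nonnegative terms. By a \emph{rectangle} we mean the indicator function of a set $A\times A'\subseteq\Sigma\times\Sigma$, whose \emph{sides} are $A$ and $A'$. Sums of rectangles may contain repetitions.

\begin{lemma}\label{l:dec}
Given a proper coloring $c$ of $G$ with $\chi$ colors, one can write $h^{2k}M$ in polynomial time as a sum of $O(s^6)$ products $\prod_{e=1}^k\phi_e(a_e,a'_e)$, where each $\phi_e$ is a sum of at most $w\equiv2r^2Q^2\chi$ rectangles.
\end{lemma}

\begin{proof}
Put $\gamma\equiv\omega\cdot[c(u)\ne c(u')]$. The coloring is proper, so $0\le\alpha\le\gamma\le\beta\le1$. Applying the telescoping identity
$$\prod_{e\le j}(1-\gamma_e)=1-\sum_{e\le j}\gamma_e\prod_{g<e}(1-\gamma_g)$$
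three times gives
$$\prod_{e}(1-\gamma_e)=1-\sum_e\gamma_e+\sum_{e<g}\gamma_e\gamma_g-\sum_{e_1<e_2<e_3}\gamma_{e_1}\gamma_{e_2}\gamma_{e_3}\prod_{g<e_1}(1-\gamma_g)\;.$$
Comparison with Equation~(\ref{e:M}) yields
\begin{align*}
M={}&\prod_e(1-\gamma_e)+\sum_{e_1<e_2<e_3}\gamma_{e_1}\gamma_{e_2}\gamma_{e_3}\prod_{g<e_1}(1-\gamma_g)\\
&+\sum_e(\gamma_e-\alpha_e)+\sum_{e<g}\Big((\beta_e-\gamma_e)\,\beta_g+\gamma_e\,(\beta_g-\gamma_g)\Big)\;.
\end{align*}
This is a sum of $O(1)$ products with one factor for each coordinate $e$. In each product, at most three factors are among $\gamma$, $\beta$, $\gamma-\alpha$ and $\beta-\gamma$. We call these exceptional. All other factors are $1$ or $1-\gamma$. Multiply each factor by $h^2$.

The constant $h^2$ is a sum of $h^2$ rectangles. Since $h^2(1-\omega)=y(r-y)$,
\begin{align*}
h^2(1-\gamma)={}&h^2\,[c(u)=c(u')]\\
&+\sum_{i,j=1}^r[\langle\pi_i,\pi_i'\rangle=1]\,[\langle\pi_j,\pi_j'\rangle=0]\,[c(u)\ne c(u')]\;.
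\end{align*}
The first term is a sum of $h^2\chi$ rectangles. Each of the other $r^2$ terms splits into at most $Q^2\chi$ rectangles according to the values of $\pi_i$, $\pi_j$ and $c(u)$. The total is at most $w$.

A scaled exceptional factor takes integer values between $0$ and $h^2$. It is therefore a sum of at most $h^2s^2$ rectangles consisting of one point each. Multiplying out the exceptional factors gives the claim.
\end{proof}

\subsection{The Chain}

Identify the $k$ coordinates with the pairs $\{i,j\}\subseteq\{1,\ldots,p\}$. We call $1,\ldots,p$ \emph{sites} and the pairs \emph{links}. Given $a,a'\in\Sigma^k$, the smaller site of a link $e$ \emph{holds} the state $a_e$, and the larger site holds $a'_e$. Thus site $i$ holds a tuple $\tau_i\in\Sigma^{p-1}$, and $(a,a')\mapsto(\tau_1,\ldots,\tau_p)$ is a bijection.

Take a label $\xi_{i,\tau}$ for every site $i$ and every $\tau\in\Sigma^{p-1}$, and one further label $\xi_0$. Set
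$$f\equiv h^{2k}\sum_{a,a'\in\Sigma^k}M(a,a')\prod_{i=1}^p\xi_{i,\tau_i}\;.$$
Every $\xi_{i,\tau}$ occurs in $f$, because $M(a,a)=1$.

\begin{lemma}\label{l:chain}
Given a proper coloring with $\chi$ colors, one can construct in polynomial time a scalar chain of length $q$ with $F_1$ quadratic, $F_2,\ldots,F_q$ linear, and $F''=\xi_0f$. The number of its nonzero elemental entries is
\begin{equation}\label{e:size}
O\big(s^{2p+4}\,(Q^2\chi)^{p^2/4+p}\big)\;.
\end{equation}
A program whose cost obeys the same bound computes $\xi_0f$ from the labels $\xi_0$ and $\xi_{i,\tau}$.
\end{lemma}

\begin{proof}
We build a directed graph with levels $0,\ldots,p+1$. The first and the last level have one node each. Let $C_i$ be the set of links between $\{1,\ldots,i\}$ and the other sites, so that $C_0=C_p=\emptyset$. For $1\le i\le p$, a node on level $i$ consists of
\begin{itemize}
\item one of the products in Lemma~\ref{l:dec},
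\item one of the summands of its factor $\phi_e$, for each $e\in C_i$, and
\item a tuple $\tau\in\Sigma^{p-1}$.
\end{itemize}
Every link at site $i$ lies in exactly one of $C_{i-1}$ and $C_i$. Hence a node on level $i-1$ and a node on level $i$ together choose one rectangle for each such link.

Let $\tau$ be the tuple of the second node. Join the two nodes by an arc labeled $\xi_{i,\tau}$ if two conditions hold. First, they agree on the product and on the summands chosen for $C_{i-1}\cap C_i$; for $i=1$ this condition is void. Second, for every link at site $i$, the state in $\tau$ lies in the side of the chosen rectangle that belongs to site $i$. Finally, join every node on level $p$ to the last node by an arc labeled $\xi_0$.

Each link lies in consecutive sets $C_i$. A path through all levels therefore corresponds to exactly one choice of a product, of a summand for each link, and of a pair of states in each chosen rectangle. By Lemma~\ref{l:dec}, the sum over all such paths of the product of their labels is $\xi_0f$.

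An arc into level $i\le p$ is determined by a product, two tuples, and the summands chosen for $C_{i-1}\cup C_i$. This set has $i(p-i)+i-1\le p^2/4+p$ elements. Thus (\ref{e:size}) bounds the number of arcs.

Regard the labels as parameters of $F$. Let $F_1$ have the component $\lambda x^2/2$ for a node on level $1$ whose incoming arc has label $\lambda$, and the component $0$ if there is no such arc. For $i\ge2$ let $F_i$ be the linear map whose matrix holds the labels of the arcs into level $i$. Equation~(\ref{e:rule}) becomes
$$F''=F'_q\cdots F'_2\cdot F''_1=\xi_0f\;.$$
The entries $\lambda x$ of $F_1'$ receive additional labels, which do not occur in $F''$. The number of entries is at most twice the number of arcs. Evaluating the product from the right takes at most one \fma\ per arc.
\end{proof}

\subsection{Zeros in Dense Sets}

In this subsection and the next, assume the negative case. Fix $U$ as in (\ref{e:U}) and put $\Omega\equiv B^r\times U$. We show that every sufficiently dense set contains a pair of the kind described in (\ref{e:zero}).

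\begin{lemma}\label{l:dense}
Let $1\le\kappa\le k$, and let $S\subseteq\Omega^\kappa$ have density $\sigma\equiv|S|/|\Omega|^\kappa>2\rho^\kappa$. Then there are $a,a'\in S$ and a coordinate $e$ such that $\alpha_e=1$ and $\beta_g=0$ for all $g\ne e$.
\end{lemma}

\begin{proof}
A point of $\Omega^\kappa$ has $\kappa r$ block \emph{positions}, $r$ in each coordinate.

\smallskip
\emph{Step 1: spreading the blocks.}
For a set $I$ of positions, let $K(I)$ be the set of coordinates with at least $r/4$ positions in $I$. A \emph{restriction} $R$ prescribes the blocks in some set $I$ and the vertices in the coordinates of $K(I)$. Let $\sigma_R$ be the density of $S$ among the points that obey $R$.

Choose $R$ to maximize $\sigma_RQ^{-|I|/32}$, and write $K=K(I)$. We have $|I|\ge32p|K|$. Comparison with the empty restriction gives
\begin{equation}\label{e:dens}
\sigma_R\ge\sigma Q^{|I|/32}\ge\sigma Q^{p|K|}>2\rho^{\kappa-|K|}\;.
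\end{equation}
In particular $|K|<\kappa$, since $\sigma_R\le1$.

Let $X$ be uniformly distributed on the points of $S$ that obey $R$. For every set $J$ of positions disjoint from $I$ and every $z\in B^J$,
\begin{equation}\label{e:spread}
\Pr(X_J=z)\le Q^{-31|J|/32}\;.
\end{equation}
Otherwise, prescribing $z$ would raise the density above $\sigma_RQ^{|J|/32}$. By averaging, the vertices in $K(I\cup J)\setminus K$ could then be prescribed without lowering it. This would contradict the choice of $R$.

\smallskip
\emph{Step 2: choosing the coordinate $e$.}
For $e\notin K$ let $\Omega_e\subseteq\Omega$ be the set of states that $R$ permits in coordinate $e$. Let
$$T_e\equiv\Big\{t\in\Omega_e:\ \Pr(X_e=t)\ge\frac1{2k|\Omega_e|}\Big\}\;.$$
By a union bound, with probability at least $1/2$ we have $X_e\in T_e$ for all $e\notin K$. Together with (\ref{e:dens}), this gives
$$\prod_{e\notin K}\frac{|T_e|}{|\Omega_e|}\ge\frac{\sigma_R}2>\rho^{\kappa-|K|}\;.$$
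Hence $|T_e|>\rho|\Omega_e|$ for some $e\notin K$, which we now fix. Some tag $\pi$ then appears in $T_e$ with more than $\rho|U|$ vertices. By (\ref{e:U}), two of these vertices, $u$ and $u'$, are adjacent.

Let $Y$ and $Y'$ be independent and distributed as $X$ conditioned on $X_e=(\pi,u)$ and on $X_e=(\pi,u')$, respectively. Every outcome of $(Y,Y')$ has $\alpha_e=1$. It also has $\beta_g=0$ for $g\in K$, because the two vertices agree there.

Call a position \emph{free} if it lies neither in $I$ nor in coordinate $e$. Let $r'\le r$ be the number of positions of coordinate $e$ outside $I$, so that $|\Omega_e|=Q^{r'}|U|$. For every set $J$ of free positions, (\ref{e:spread}) gives
\begin{equation}\label{e:cond}
\Pr(Y_J=z)\le Q^{-31(|J|+r')/32}\cdot2k\,Q^{r'}|U|\le Q^{6p-31|J|/32}\;.
\end{equation}
Here we used $r'/32\le4p$, $|U|\le Q^p$ and $2k\le Q^p$. The same bound holds for $Y'$.

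\smallskip
\emph{Step 3: making $\beta$ vanish on the other coordinates.}
Let $J$ be an inclusion-maximal set of free positions for which there are $z,z'\in B^J$ with
$$\Pr(Y_J=z)\cdot\Pr(Y'_J=z')\ge Q^{-3|J|/2}\;.$$
The empty set qualifies, so $J$ exists. By (\ref{e:cond}) we have $7|J|/16\le12p$, and hence $|J|<32p=r/4$.

From now on condition on $Y_J=z$ and $Y'_J=z'$. This keeps $Y$ and $Y'$ independent. Let $W$ be the set of free positions outside $J$. For nonempty $D\subseteq W$, let $P$ and $P'$ be the probability vectors of $Y_D$ and $Y'_D$. Maximality of $J$ implies
$$\|P\|_\infty\,\|P'\|_\infty<Q^{-3|D|/2}\;.$$
The matrix indexed by $B^D\times B^D$ with entries $(-1)^{\sum_{j\in D}\langle v_j,v_j'\rangle}$ has orthogonal rows, since the form is nondegenerate. Its spectral norm is thus $Q^{|D|/2}$. Using $\|P\|_2^2\le\|P\|_\infty$, and the same for $P'$, we obtain
$$\Big|\mathbb E\,(-1)^{\sum_{j\in D}\langle Y_j,Y'_j\rangle}\Big|\le Q^{|D|/2}\,\|P\|_2\,\|P'\|_2<Q^{-|D|/4}\;.$$
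By Fourier inversion, the bit vector $(\langle Y_j,Y'_j\rangle)_{j\in W}$ takes each value in $\mathbb F_2^W$ with probability at least $2^{-|W|}(1-2^{kr}Q^{-1/4})$. This is positive because $Q$ is large.

Consider a coordinate $g\notin K\cup\{e\}$. Fewer than $r/4+r/4=h$ of its positions lie in $I\cup J$, and at these positions the bits $\langle Y_j,Y_j'\rangle$ are constant. Its other positions, more than $h$ in number, lie in $W$. We can therefore prescribe the bits on $W$ so that every such coordinate has exactly $h$ ones. An outcome $(a,a')$ with these bits has $\omega_g=0$, and hence $\beta_g=0$, for all such $g$.
\end{proof}

\subsection{The Lower Bound}

\begin{lemma}\label{l:low}
In the negative case, every program that computes $\xi_0f$ has cost at least $Q^{(p-1)p^2/4}/(2\cdot3^p)$.
\end{lemma}

\begin{proof}
Let the cost be $L$. Substitute $1$ for $\xi_0$ and $0$ for all labels that do not occur in $\xi_0f$. Split each instruction into a product gate and a sum gate. The result is a circuit for $f$ with $L$ product gates.

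Let $\mon(t)$ be the set of monomials of the polynomial computed at a gate $t$. All coefficients are nonnegative, so
$$\mon(t_1+t_2)=\mon(t_1)\cup\mon(t_2),\qquad\mon(t_1t_2)=\mon(t_1)\cdot\mon(t_2)\;.$$

Let $\mu\in\mon(f)$. Walk from the output towards the inputs, and maintain at the current gate $t$ a factorization $\mu=\mu_0\nu$ with
$$\nu\in\mon(t),\qquad\deg\nu>p/2,\qquad\mu_0\cdot\mon(t)\subseteq\mon(f)\;.$$
Start with $\mu_0=1$. At a sum gate, move to an operand that contains $\nu$. At a product gate $t=t_1t_2$, write $\nu=\mu_1\mu_2$ with $\mu_j\in\mon(t_j)$. If some $\mu_j$ has degree above $p/2$, move to $t_j$ and absorb the other factor into $\mu_0$. Otherwise stop.

Inputs have degree at most one, so the walk stops at a product gate $t$. There $\mu=\mu_0\mu_1\mu_2$, and all three factors have degree at most $p/2$. The monomial $\mu$ has one label for each site. The factors therefore partition the sites into sets $P_0,P_1,P_2$ of size at most $p/2$. Call $(t,P_0,P_1,P_2)$ the \emph{type} of $\mu$, fixing one walk for each $\mu$. There are at most $3^pL$ types.

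Suppose that $\mu_0\mu_1\mu_2$ and $\mu'_0\mu'_1\mu'_2$ have the same type. Both $\mu_0\cdot\mon(t)$ and $\mu_0'\cdot\mon(t)$ are contained in $\mon(f)$. Hence
\begin{equation}\label{e:mix}
\nu_0\nu_1\nu_2\in\mon(f)\quad\text{for all choices }\nu_j\in\{\mu_j,\mu'_j\}\;.
\end{equation}

For $a\in\Omega^k$ let $\mu(a)$ be the monomial in which both sites of each link $e$ hold $a_e$. It belongs to $\mon(f)$ because $M(a,a)=1$. Some type $(t,P_0,P_1,P_2)$ is shared by a fraction at least $1/(3^pL)$ of these monomials. The number of links joining different parts $P_j$ is
$$\kappa=\frac12\Big(p^2-\sum_j|P_j|^2\Big)\ge\frac12\Big(p^2-\frac p2\cdot p\Big)=\frac{p^2}4\;.$$
By averaging, we can fix the states on all other links so that the points $a$ of this type form a subset of $\Omega^\kappa$ of density at least $1/(3^pL)$.

Suppose that $1/(3^pL)>2\rho^\kappa$. Lemma~\ref{l:dense} then gives $a,a'\in\Omega^k$ of the same type, and a link $e$ between different parts, with $\alpha(a_e,a'_e)=1$ and $\beta(a_g,a'_g)=0$ for all $g\ne e$.

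Let $P_j$ contain one site of $e$. Form the monomial in which the sites in $P_j$ hold their states from $a$ and all other sites hold their states from $a'$. By (\ref{e:mix}) it belongs to $\mon(f)$.

In this monomial, the link $e$ carries the states $a_e$ and $a'_e$ in some order. Every other link $g$ carries either two equal states, or $a_g$ and $a'_g$ in some order. Since $\alpha$ and $\beta$ are symmetric, (\ref{e:zero}) shows that the coefficient of the monomial is zero. This is a contradiction.

Hence $L\ge\rho^{-\kappa}/(2\cdot3^p)$, and the claim follows from $\kappa\ge p^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:hard}}

Apply Lemma~\ref{l:chain} to the coloring that gives every vertex its own color. Then $\chi=\ell\le Q^p$, and the exponent of $Q$ in (\ref{e:size}) is at most
$$129p(2p+4)+(p+2)\Big(\frac{p^2}4+p\Big)=\frac{p^3}4+259.5\,p^2+518\,p<\frac{p^3}4+260\,p^2\;.$$
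If necessary, pad $F_1$ with components $\xi_0x^2/2$ that $F_2$ does not read. For large $Q$ we obtain an instance with
$$Q^{p^3/4}\le N\le Q^{p^3/4+260p^2}\;.$$
This instance is the output of the reduction. It is computed in time polynomial in $\ell$, since $p$ is fixed.

In the positive case, apply Lemma~\ref{l:chain} to a coloring with $\chi\le Q$. This gives a program for the same polynomial $\xi_0f$, and the program uses only labels of our instance. The exponent of $Q$ in (\ref{e:size}) is now at most
$$129p(2p+4)+3\Big(\frac{p^2}4+p\Big)=258.75\,p^2+519\,p<260\,p^2\;.$$
Thus $\opt\le Q^{260p^2}\le N^{1040/p}\le N^{1100/q}$.

In the negative case, Lemma~\ref{l:low} gives, for large $Q$,
$$\opt\ge Q^{p^3/4-p^2}\ge N^{(p-4)/(p+1040)}=N^{1-1044/(p+1040)}\ge N^{1-1100/q}\;.$$
Theorem~\ref{t:hard} now follows from Theorem~\ref{t:z}. \qed

\end{document}
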